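\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\VV}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{\LARGE \bf Ensemble Controllability of Multi-Input Linear Systems with Semialgebraic Variation in One Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize uniform and $L_p$-ensemble controllability, $1\le p<\infty$, of time-invariant linear systems whose matrices are continuous semialgebraic functions, for instance polynomials, of one parameter in a finite union of compact intervals. The number of inputs is arbitrary, and the eigenvalues may be complex, collide, form Jordan blocks, and enclose regions of the plane. The spectrum of a controllable ensemble is a planar graph, and the criterion consists of one rank condition for each vertex, edge, and bounded face of a finite graph containing it. It follows that controllability is decidable for polynomial ensembles with rational data. When the spectrum does not separate the plane, the face condition drops out and the criterion also holds for real analytic ensembles. This settles the case of linear parameter variation for every pair of constant matrices. The proofs use Cauchy transforms and a matrix Riemann--Hilbert problem. Oscillators with uncertain damping illustrate the results.
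\end{abstract}

\section{Introduction}
Many control tasks require one open-loop signal to steer a population of systems that share a model but differ in the value of a parameter. Such tasks occur in the excitation of inhomogeneous spin ensembles \cite{LK06}, the stimulation of neuron populations \cite{LDR13}, and the guidance of robots with uncertain models \cite{BB12}. Even for a linear model, $\dot X=A(\beta)X+B(\beta)U$, it is hard to tell from the matrices whether the population is controllable, because the question is one of density in a function space. General characterizations, such as those in \cite{Triggiani,Li11}, involve infinitely many conditions.

Explicit conditions have been found under restrictions on the spectrum. Li and Qi \cite{LQ} studied $A(\beta)=\beta A$ with constant $B$. They showed that uniform controllability amounts to $\rank A=\rank B=n$ when zero is interior to the parameter interval, and they gave rank tests for intervals avoiding zero when $A$ has real eigenvalues. Further conditions for this class appear in \cite{DS,Sch21}. For general families, separate necessary and sufficient conditions were obtained by complex approximation in \cite{HS,SH,DS}, and this approach has recently been combined with feedback \cite{SW}. Li, Zhang, and Tie \cite{LZT} characterized multi-input ensembles that are diagonalizable with real eigenvalues. Their test extends to a class of nondiagonalizable ensembles, called non-Sobolev in \cite[Remark 1]{ZL}. Miao, Cheng, and Li \cite{MCL} allowed complex eigenvalues in diagonalizable ensembles whose reachable space is invariant under the adjoint of the drift, and left the general case of complex eigenvalues open. Chen \cite{Chen} proved that a real analytic ensemble is never uniformly controllable if its parameter set contains an open subset of $\RR^d$, $d\ge2$, so the one-parameter case is the central one.

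Two effects escape the characterizations above. In a Jordan block, the derivatives of $B(\beta)$ influence controllability. If the eigenvalues enclose a region, controllability depends on how the system matrices continue analytically to parameter values outside the given set. In this paper, we account for both. Our main result, Theorem \ref{thm:main}, is a finite necessary and sufficient test for continuous semialgebraic ensembles on a finite union of compact intervals. It allows any number of inputs and excludes only eigenvalues that stay constant on an interval, which always destroy controllability. For polynomial ensembles with rational data, it gives a decision procedure. Theorem \ref{thm:nonsep} covers subanalytic, and in particular real analytic, ensembles whose spectrum does not separate the plane. Theorem \ref{thm:linear} completes the results of \cite{LQ} and corrects one of them in a borderline case.

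The methods have classical origins. Cauchy transforms of annihilating measures are a standard tool in polynomial approximation \cite{Carleson}. The link between noncyclicity and continuation across a circle is due to Douglas, Shapiro, and Shields \cite{DSS}, and the use of vector bundles to glue local solutions of a Riemann--Hilbert problem is due to R\"ohrl \cite{Rohrl}.

Section \ref{sec:prelim} fixes the setting and recalls the dual form of controllability. The controllability conditions are derived in Section \ref{sec:main} and applied to damped oscillators in Section \ref{sec:example}. The more technical proofs are in the Appendix.

\section{Basic Results on Controllability of Linear Ensemble Systems}
\label{sec:prelim}
Throughout, $K\subset\RR$ is a finite union of compact intervals of positive length. We consider the ensemble
\begin{equation}
\label{eq:sys}
\frac{d}{dt}X(t,\beta)=A(\beta)X(t,\beta)+B(\beta)U(t),\qquad \beta\in K,
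\end{equation}
where $A$ and $B$ are continuous matrix functions of sizes $n\times n$ and $n\times m$. The matrices, states, and controls are either all real or all complex. The system is \emph{uniformly ensemble controllable} if, for all continuous $X_0,X_F$ and all $\varepsilon>0$, some piecewise continuous $U$ steers $X_0$ in a finite time $T$ to a state with $\|X(T,\cdot)-X_F\|_\infty<\varepsilon$. Using states and norms in $L_p(K)$ defines \emph{$L_p$-ensemble controllability}. We always take $1\le p<\infty$.

Controllability is equivalent to the density of
$$\mathcal L_0=\mathrm{span}\{A^kb_j:\ k\ge0,\ 1\le j\le m\}$$
in the state space, where $b_j$ is the $j$th column of $B$ \cite[Theorem 3.1.1]{Triggiani}. A real system is controllable exactly when its complexification is \cite{DS}, so we work over $\CC$. Call a row vector $\mu$ of $n$ complex Borel measures on $K$ an \emph{annihilator} if
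$$\int_K d\mu(\beta)\,g(A(\beta))B(\beta)=0\qquad\text{for all polynomials } g.$$
The Hahn--Banach theorem gives the following known criterion.

\begin{proposition}
\label{prop:dual}
The system \eqref{eq:sys} is uniformly ensemble controllable if and only if it has no nonzero annihilator. It is $L_p$-ensemble controllable if and only if no nonzero annihilator has a density in $L_{p'}$, where $1/p+1/p'=1$.
\end{proposition}

We call the ensemble \emph{semialgebraic} if the graphs of $A$ and $B$ are semialgebraic sets. Polynomials, rational functions without poles on $K$, and continuous splines are examples. We call it \emph{subanalytic} if these graphs are globally subanalytic. This larger class contains all real analytic ensembles, and below ``subanalytic'' always means globally subanalytic.

We use the following standard facts \cite{vdDM}. Both classes of sets are closed under first-order definitions. A subanalytic subset of $\RR$ is a finite union of points and intervals. A subanalytic function of one variable has a convergent Puiseux expansion, with finitely many negative powers, on each side of each point. In the semialgebraic case, this expansion is an algebraic function.

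For $z\in\CC$, put
$$K_z=\{\beta\in K:\det(zI-A(\beta))=0\},\qquad \Sigma=\{z\in\CC:K_z\ne\emptyset\}.$$
The compact set $\Sigma$ is the \emph{spectrum} of the ensemble. We call $z$ a \emph{constant eigenvalue} if $K_z$ is infinite.

\begin{remark}
\label{rmk:constant}
A subanalytic ensemble with a constant eigenvalue $z$ is neither uniformly nor $L_p$-ensemble controllable. Indeed, $K_z$ contains a compact interval $\mathcal I$ of positive length on which $A(\beta)$ has a continuous left eigenvector $\xi(\beta)\neq0$ for $z$. There is a nonzero continuous scalar function $c$ on $\mathcal I$ satisfying the $m$ equations $\int_{\mathcal I}c\,\xi B\,d\beta=0$. Then $c\,\xi\,d\beta$, extended by zero, is a nonzero annihilator with bounded density.
\end{remark}

\section{Controllability Conditions for Multi-Input Linear Ensemble Systems}
\label{sec:main}

\subsection{The Spectral Graph and Its Rank Conditions}
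We start with an example showing that the values of $B$ are not the right data for a rank test.

\begin{example}[A Motivating Example]
\label{ex:motivating}
\rm Let $K=[0,1]$ and
$$A(\beta)=\begin{bmatrix}\beta&1\\0&\beta\end{bmatrix},\qquad B(\beta)=\begin{bmatrix}0&a\\1&\beta\end{bmatrix}.$$
An element $\eta=g_1(A)b_1+g_2(A)b_2$ of $\mathcal L_0$ satisfies
$$\eta_2=g_1+\beta g_2,\qquad \eta_1-\eta_2'=(a-1)g_2,$$
where the prime denotes a derivative.

(Case I: $a=1$) Here $B(\beta)$ is invertible for every $\beta$. Nevertheless, $\eta_2(1)-\eta_2(0)=\int_0^1\eta_1\,d\beta$ on $\mathcal L_0$, so the system is not uniformly ensemble controllable.

(Case II: $a=0$) Now $B(\beta)$ has rank one for every $\beta$. Yet $\mathcal L_0$ contains all polynomial vectors, so the system is uniformly ensemble controllable. \hfill$\Box$
\end{example}

To find the right data, we parametrize the ensemble by its eigenvalues. A \emph{graph} is a compact subset of $\CC$ partitioned into a finite set $\VV$ of \emph{vertices} and finitely many \emph{edges}. Each edge is an oriented, subanalytic, embedded real analytic open arc whose ends are vertices. Its left and right sides are marked $+$ and $-$. The components of the complement of the graph are its \emph{faces}. We write $\col(\cdot)$ for a vertical stack of matrices.

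\begin{proposition}
\label{prop:graph}
Let \eqref{eq:sys} be subanalytic with no constant eigenvalue. Then $\Sigma$ can be partitioned as a graph in which each edge $e$ carries the following data: scalar functions $\beta_1,\dots,\beta_s$ and matrix functions $R_1,\dots,R_s$, all holomorphic near $e$ and subanalytic on $e$, and constant nilpotent matrices $N_1,\dots,N_s$. These data have three properties.
\begin{enumerate}
\item[(P1)] For $z\in e$, the set $K_z$ consists of the distinct points $\beta_j(z)$, and $\beta_j'(z)\ne0$. Each $B\circ\beta_j$ extends holomorphically to a neighborhood of $e$.
\item[(P2)] For $z\in e$, the rows of $R_j(z)$ form a basis of the left generalized eigenspace of $A(\beta_j(z))$ for $z$, and
$$R_j(z)A(\beta_j(z))=(zI+N_j)R_j(z).$$
\item[(P3)] With $N_e=\diag(N_j)$ and $C_e(z)=\col\big(R_j(z)B(\beta_j(z))\big)$, the matrix
\begin{equation}
\label{eq:G}
G_e(z)=\sum_{k=0}^{n-1}\frac{(-N_e)^k}{k!}\,C_e^{(k)}(z)
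\end{equation}
has constant rank on $e$.
\end{enumerate}
If \eqref{eq:sys} is semialgebraic, the edges can be chosen semialgebraic, and the entries of $\beta_j,R_j,G_e$ algebraic over $\CC(z)$.
\end{proposition}
{\it Proof:} See Appendix \ref{app:graph}. \hfill$\Box$

We call any such choice of data a \emph{spectral graph}, and for a semialgebraic ensemble we require the last property as well. Subdividing edges gives another spectral graph. Let $r_e$ be the number of rows of $G_e$. It is the sum over $\beta\in K_z$ of the algebraic multiplicities of $z\in e$. For a vertex $v$, define the Hautus matrix
$$H_v=\Big[\ vI-\diag\big(A(\beta)\big)_{\beta\in K_v}\ \Big|\ \col\big(B(\beta)\big)_{\beta\in K_v}\ \Big].$$
Our first two conditions are
\begin{enumerate}
\item[(i)] $H_v$ has full row rank for every vertex $v$ of $\Sigma$;
\item[(ii)] $\rank G_e=r_e$ for every edge $e$ of $\Sigma$.
\end{enumerate}
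In Example \ref{ex:motivating}, there is one edge and $\det G_e=1-a$.

The next proposition explains the role of $G_e$ and yields the sufficiency parts of our theorems. For an annihilator $\mu$, define
\begin{equation}
\label{eq:F}
F_\mu(z)=\int_K d\mu(\beta)\,(zI-A(\beta))^{-1}B(\beta),\qquad z\notin\Sigma .
\end{equation}
This row function is holomorphic. By the Neumann series, it vanishes on the unbounded component of $\CC\setminus\Sigma$.

\begin{proposition}
\label{prop:cauchy}
Fix a spectral graph and an annihilator $\mu$.
\begin{enumerate}
\item[1)] If a column function $\zeta$ is holomorphic near $z_0\in e$ and $G_e\zeta\equiv0$, then $F_\mu\zeta$ extends holomorphically to a neighborhood of $z_0$.
\item[2)] If $F_\mu\equiv0$ and (ii) holds, then $\mu$ has finite support. If (i) also holds, then $\mu=0$.
\end{enumerate}
\end{proposition}
{\it Proof:} Fix $e$ and drop it from the subscripts. For $w\in e$, let $\Pi_j(w)$ be the spectral projection of $A(\beta_j(w))$ for the eigenvalue $w$. The multiplicity of this eigenvalue is constant along $e$, so $\Pi_j$ is continuous. By (P2), $\Pi_j=S_jR_j$ with $S_j$ continuous. Each $\beta_j$ is a diffeomorphism of $e$ onto an interval. We can therefore define locally finite row measures on $e$ by
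$$d\nu_j(w)=d\mu(\beta_j(w))\,S_j(w),\qquad \nu=(\nu_1,\dots,\nu_s).$$

Let $D$ be a small open disc centered at $z_0\in e$ with $\overline D\cap\Sigma\subset e$. Let $\Pi_D(\beta)$ be the spectral projection of $A(\beta)$ for its eigenvalues in $D$. It is a sum of at most $s$ terms $\Pi_j(w)$ with $w\in e\cap\overline D$, so it is bounded on $K$. Fix $c\notin D$. The matrix $\widetilde A=A(I-\Pi_D)+c\Pi_D$ is bounded, has no eigenvalue in $D$, and satisfies
$$(I-\Pi_D)(zI-A)^{-1}=(I-\Pi_D)(zI-\widetilde A)^{-1},\qquad z\in D\setminus\Sigma .$$
By Cramer's rule, this part of the resolvent contributes to \eqref{eq:F} a function holomorphic in $D$. By (P1) and (P2), the remaining part contributes
$$\int_{e\cap D}d\nu(w)\,\big((z-w)I-N\big)^{-1}C(w).$$
Taylor expansion of $C$ about $z$ gives
\begin{align*}
C(w)-G(z)&=\sum_{k\ge1}\big[(w-z)^kI-(-N)^k\big]\frac{C^{(k)}(z)}{k!}\\
&=\big((w-z)I+N\big)\sum_{k\ge1}\ \sum_{l=0}^{k-1}(w-z)^{k-1-l}(-N)^l\,\frac{C^{(k)}(z)}{k!}.
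\end{align*}
Since $N$ is nilpotent, the last series converges uniformly on $D\times D$ when $D$ is small. Hence
\begin{equation}
\label{eq:local}
F_\mu=\Theta G+(\text{a function holomorphic in }D),
\end{equation}
where
$$\Theta(z)=\int_{e\cap D}d\nu(w)\,\big((z-w)I-N\big)^{-1}.$$
This proves 1).

Suppose that $F_\mu\equiv0$ and (ii) holds. For small $D$, the matrix $G$ has a holomorphic right inverse on $D$, so $\Theta$ extends holomorphically to $D$ by \eqref{eq:local}. If $\nu\ne0$ on $e\cap D$, take the largest $k$ with $\nu N^k\neq0$ there. Then
$$\Theta(z)N^k=\int_{e\cap D}\frac{d\nu(w)N^k}{z-w}.$$
The distributional $\bar\partial$-derivative of this function in $D$ is $\pi\nu N^k\ne0$. But the function agrees almost everywhere with a holomorphic one, a contradiction. Thus $\nu=0$ on every edge.

For $\beta$ outside the finite set $\bigcup_{v\in\VV}K_v$, all eigenvalues of $A(\beta)$ lie on edges, and their spectral projections sum to $I$. It follows that $\mu$ is supported on this finite set. Moreover, each $\mu(\{\beta\})$ has spectral components only for eigenvalues in $\VV$.

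Fix $v\in\VV$, and let $\xi_\beta$, $\beta\in K_v$, be the components for $v$. If they are not all zero, take the largest $k$ such that the vectors $\xi_\beta(A(\beta)-vI)^k$ are not all zero. These vectors are annihilated by $A(\beta)-vI$. The coefficient of $(z-v)^{-k-1}$ in the rational function $F_\mu\equiv0$ is
$$\sum_{\beta\in K_v}\xi_\beta(A(\beta)-vI)^kB(\beta)=0.$$
So they form a nonzero left null vector of $H_v$. Under (i) this is impossible, and $\mu=0$. \hfill$\Box$

For the necessity parts, we need to construct annihilators. Call a smooth function on an edge \emph{moderate} if it and each of its derivatives $d^k/dz^k$ along the edge are $O(\mathrm{dist}(z,\VV)^{-c})$, where $c$ may depend on $k$. By Puiseux expansion at the ends of the edge, smooth subanalytic functions are moderate.

\begin{proposition}
\label{prop:construct}
Fix a spectral graph and a nonzero polynomial $h$ that vanishes on $\VV$. On each edge, let $\psi_e$ be a moderate row function with $r_e$ entries, and assume that not all $\psi_e$ vanish identically. Suppose that
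\begin{equation}
\label{eq:moments}
\sum_e\int_e g\,h^\kappa\,\psi_eG_e\,dz=0
\end{equation}
for all sufficiently large integers $\kappa$ and all polynomials $g$. Then there is a nonzero annihilator with bounded density.
\end{proposition}
{\it Proof:} On each edge, put
$$\omega_e=\sum_{k=0}^{n-1}\frac{1}{k!}(h^\kappa\psi_e)^{(k)}N_e^k .$$
Since $N_e$ is constant and $N_e^n=0$, this relation inverts to $h^\kappa\psi_e=\sum_k\frac{(-1)^k}{k!}\omega_e^{(k)}N_e^k$. In particular, some $\omega_e$ is nonzero. Leibniz's rule gives
\begin{equation}
\label{eq:leibniz}
\sum_k\frac{(-1)^k}{k!}\big(\omega_eN_e^kC_e\big)^{(k)}
=\Big(\sum_k\frac{(-1)^k}{k!}\omega_e^{(k)}N_e^k\Big)G_e=h^\kappa\psi_eG_e .
\end{equation}
Split $\omega_e=(\omega_{e1},\dots,\omega_{es})$ according to the blocks of $N_e$, and define $\mu$ by
$$\int_Kd\mu\,X=\sum_e\sum_j\int_e\omega_{ej}(z)R_j(z)X(\beta_j(z))\,dz .$$
The density of $\mu$ at $\beta$ is the sum of the terms $\pm\omega_{ej}(z)R_j(z)/\beta_j'(z)$ with $\beta_j(z)=\beta$. These terms lie in left generalized eigenspaces for distinct eigenvalues of $A(\beta)$, so they cannot cancel. Hence $\mu\ne0$.

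The functions $\psi_e,R_j,C_e,1/\beta_j'$ are moderate. For large $\kappa$, the density is therefore bounded, and the following integrations by parts have no boundary terms:
$$\int_Kd\mu\,g(A)B=\sum_e\int_e\sum_k\frac{g^{(k)}}{k!}\,\omega_eN_e^kC_e\,dz=\sum_e\int_eg\,h^\kappa\psi_eG_e\,dz=0 .$$
Here we used (P2), \eqref{eq:leibniz}, and \eqref{eq:moments}. \hfill$\Box$

\subsection{Controllability of Ensemble Systems with a Nonseparating Spectrum}

\begin{theorem}
\label{thm:nonsep}
Let \eqref{eq:sys} be subanalytic, for instance real analytic, with no constant eigenvalue, and fix a spectral graph. Suppose that $\CC\setminus\Sigma$ is connected. Then the system is uniformly ensemble controllable if and only if (i) and (ii) hold, and it is $L_p$-ensemble controllable if and only if (ii) holds. These conditions remain necessary when $\CC\setminus\Sigma$ is disconnected.
\end{theorem}
{\it Proof:} (Sufficiency) For any annihilator $\mu$, connectedness gives $F_\mu\equiv0$. By Proposition \ref{prop:cauchy}, condition (ii) forces $\mu$ to have finite support, so $\mu=0$ if it has a density. If (i) holds too, then $\mu=0$ in any case. Now apply Proposition \ref{prop:dual}.

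(Necessity) If (i) fails, a nonzero left null vector $(\xi_\beta)_{\beta\in K_v}$ of $H_v$ gives the annihilator $\sum_\beta\xi_\beta\delta_\beta$. If (ii) fails on $e$, then (P3) provides a nonzero smooth row function $\psi_e$ with compact support in $e$ and $\psi_eG_e=0$. Take the zero function on the other edges. Proposition \ref{prop:construct} yields a nonzero annihilator with bounded density, which excludes both kinds of controllability. \hfill$\Box$

\subsection{Controllability of Ensemble Systems with Linear Parameter Variation}
We now turn to the class studied by Li and Qi \cite{LQ},
\begin{equation}
\label{eq:linear}
\frac{d}{dt}X(t,\beta)=\beta AX(t,\beta)+BU(t),\qquad\beta\in K,
\end{equation}
where $A$ and $B$ are constant. Let $\sigma(A)$ be the set of distinct eigenvalues of $A$, and define
$$E_z=\prod_{\lambda\in\sigma(A):\ z\in\lambda K}(A-\lambda I),\qquad
\VV_0=\{0\}\cup\{\lambda\beta:\lambda\in\sigma(A),\ \beta\in\partial K\}.$$
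An empty product is $I$. Only finitely many different matrices $E_z$ occur.

\begin{theorem}
\label{thm:linear}
For arbitrary constant matrices $A$ and $B$, the system \eqref{eq:linear} is uniformly ensemble controllable if and only if
\begin{enumerate}
\item[(a)] $\rank A=n$;
\item[(b)] $\rank\,[\,E_z^{\,n}\mid B\,]=n$ for all $z\notin\VV_0$;
\item[(c)] $\rank\,[\,E_z\mid B\,]=n$ for all $z\in\VV_0\setminus\{0\}$;
\item[(d)] $\rank B=n$ if $0\in K$.
\end{enumerate}
It is $L_p$-ensemble controllable if and only if (a) and (b) hold.
\end{theorem}
{\it Proof:} There is a constant eigenvalue exactly when (a) fails, so by Remark \ref{rmk:constant} we may assume (a). The spectrum $\Sigma=\bigcup_\lambda\lambda K$ lies on finitely many lines through the origin. Every component of $\CC\setminus\Sigma$ meets, and hence contains, one of the open sectors between these lines. Thus every component is unbounded, and $\CC\setminus\Sigma$ is connected.

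Take $\VV=\VV_0\cap\Sigma$. On each edge, the eigenvalues $\lambda_1,\dots,\lambda_s$ with $z\in\lambda_jK$ are fixed, and $\beta_j(z)=z/\lambda_j$. Let the rows of $W_j$ be a Jordan basis of the left generalized eigenspace of $A$ for $\lambda_j$. Then $W_jA=(\lambda_jI+N_j)W_j$, where $N_j$ has nonzero entries only on the superdiagonal. With $D_j=\diag(1,\beta_j,\beta_j^2,\dots)$ we have $\beta_jD_jN_j=N_jD_j$, so $R_j=D_jW_j$ satisfies (P2). The $j$th block of $G_e$ is
$$\Big(\sum_k\frac{(-N_j)^k}{k!}D_j^{(k)}\Big)W_jB .$$
The factor in parentheses is triangular with diagonal $D_j$, hence invertible. Thus $\rank G_e=\rank\col(W_jB)$, and (P3) holds. The rows of the $W_j$ form a basis of the left kernel of $E_z^{\,n}$, so (ii) is equivalent to (b).

At a vertex $v\ne0$, the left kernel of $E_v$ is the direct sum of the left eigenspaces of $A$ for the eigenvalues $v/\beta$, $\beta\in K_v$. Hence (i) at the nonzero vertices is equivalent to (c). If $0\in K$, then $H_0=[\,0\mid B\,]$, which gives (d). Theorem \ref{thm:nonsep} completes the proof. \hfill$\Box$

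If $0\in K$, then (d) implies (b) and (c), and we recover \cite[Theorem 1]{LQ}. Otherwise, the difference between (b) and (c) can matter.

\begin{example}
\rm Let $K=[1,2]$ and
$$A=\begin{bmatrix}1&1&0\\0&1&0\\0&0&2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&1\\1&0\end{bmatrix}.$$
The spectral intervals $[1,2]$ and $[2,4]$ touch at $z=2$. Condition (b) asks that the first two rows of $B$ be independent and that the third be nonzero. Condition (c) asks that the last two rows be independent. The system is therefore uniformly ensemble controllable.

If $A$ is replaced by $\diag(1,1,2)$, then $E_2=0$ and (c) fails. So controllability of the corresponding diagonal system, stated as necessary in \cite[Theorem 3]{LQ}, can fail for a controllable system whose spectral intervals meet in a single point. \hfill$\Box$
\end{example}

\subsection{Controllability of Ensemble Systems with an Arbitrary Spectrum}
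If $\Sigma$ separates the plane, $F_\mu$ need not vanish on the bounded components of its complement. Proposition \ref{prop:cauchy} shows that an identity $F_\mu\zeta=0$ can be carried across an edge when $\zeta\in\ker G_e$. We show that, for semialgebraic ensembles, repeating this step is all that is needed.

Let \eqref{eq:sys} be semialgebraic with no constant eigenvalue, and fix a spectral graph. Choose $f\in\CC[z,y]$, of positive degree and without repeated roots in $y$ over $\CC(z)$, such that the entries of all $G_e$ are rational functions of $z$ and the roots $y_1(z),\dots,y_d(z)$ of $f$. The product of the distinct minimal polynomials of these entries is one choice.

By subdividing edges and adding line segments, enlarge $\Sigma$ to a connected graph $\Gamma$ with semialgebraic edges, whose vertices include the zeros of the leading coefficient and of the discriminant of $f$. Any graph with these properties will do. On an added edge we put $r_e=0$, so that $G_e$ is the empty matrix and its kernel is the whole space.

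The bounded faces $\Omega$ of $\Gamma$ are simply connected. The roots of $f$ are therefore holomorphic on each $\Omega$ and near each edge $e$. Let $\FF_\Omega$ and $\FF_e$ be the fields of meromorphic functions that they generate there over $\CC(z)$. If $\Omega$ lies on a given side of $e$, analytic continuation from that side identifies $\FF_\Omega$ with $\FF_e$. A face may lie on both sides of an edge, and the two identifications may then differ. From now on, $\ker G_e$ is the kernel in $\FF_e^m$.

Given $\FF_\Omega$-linear subspaces $Z_\Omega\subset\FF_\Omega^m$, let $Z_e^\pm\subset\FF_e^m$ be the continuation of the subspace belonging to the face on the side $\pm$ of $e$. If that face is unbounded, put $Z_e^\pm=\FF_e^m$. Start with $Z_\Omega=0$ for all bounded faces. Enlarge the subspace of a face adjacent to an edge by the rule
\begin{equation}
\label{eq:rule}
Z_e^\pm\ \longleftarrow\ Z_e^\pm+\big(Z_e^\mp\cap\ker G_e\big),
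\end{equation}
as long as this changes anything. Each enlargement raises a dimension, so there are at most $m$ of them per bounded face. By monotonicity, the final family $(Z_\Omega)$ is the smallest one satisfying
\begin{equation}
\label{eq:stable}
Z_e^+\cap\ker G_e=Z_e^-\cap\ker G_e\qquad\text{for every edge $e$ of }\Gamma .
\end{equation}

\begin{theorem}
\label{thm:main}
Let the ensemble \eqref{eq:sys} be semialgebraic. If it has a constant eigenvalue, it is neither uniformly nor $L_p$-ensemble controllable. Otherwise, fix a spectral graph, $f$, and $\Gamma$ as above, and let $(Z_\Omega)$ be the final family produced by \eqref{eq:rule}. The system is uniformly ensemble controllable if and only if
\begin{enumerate}
\item[(i)] $H_v$ has full row rank for every vertex $v$ of $\Sigma$;
\item[(ii)] $\rank G_e=r_e$ for every edge $e$ of $\Sigma$;
\item[(iii)] $\dim Z_\Omega=m$ for every bounded face $\Omega$ of $\Gamma$.
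\end{enumerate}
It is $L_p$-ensemble controllable if and only if (ii) and (iii) hold.
\end{theorem}

The necessity of (iii) rests on the following existence result. It allows the jump matrices to degenerate, blow up, or branch at the vertices.

\begin{proposition}
\label{prop:RH}
Let $\Gamma$ be a graph with semialgebraic edges. For each edge $e$, let $J_e$ be an $m\times m$ matrix of algebraic functions, holomorphic and invertible near $e$. Then there is a holomorphic $m\times m$ matrix function $\Phi$ on $\CC\setminus\Gamma$ such that
\begin{enumerate}
\item[1)] $\det\Phi\not\equiv0$ on each face;
\item[2)] $\Phi$ continues holomorphically across each edge from either side, and the continuations satisfy $\Phi^+=\Phi^-J_e$;
\item[3)] for each vertex $v$ and each $k\ge0$, there is $c$ with $\Phi^{(k)}(z)=O(|z-v|^{-c})$ as $z\to v$.
\end{enumerate}
\end{proposition}
{\it Proof:} See Appendix \ref{app:RH}. \hfill$\Box$

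{\it Proof of Theorem \ref{thm:main}:} The first assertion is Remark \ref{rmk:constant}.

(Sufficiency) Let $\mu$ be an annihilator. We claim that at every stage of the procedure, $F_\mu\zeta=0$ on $\Omega$ for all $\zeta\in Z_\Omega$. This holds initially, and $F_\mu=0$ on the unbounded face.

Consider a step that adds $\zeta\in Z_e^-\cap\ker G_e$ to $Z_e^+$, and choose $z_0\in e$ that is not a pole of $\zeta$. The function $F_\mu\zeta$ is holomorphic near $z_0$. This follows from Proposition \ref{prop:cauchy} if $e\subset\Sigma$, and it is immediate for an added edge. The function vanishes on the side $-$, hence near $z_0$, and hence on the whole face on the side $+$. The opposite direction is symmetric, and linear combinations preserve the identity. The claim follows.

Under (iii), each $Z_\Omega$ contains the constant unit vectors, so $F_\mu\equiv0$. Proposition \ref{prop:cauchy} now gives both sufficiency statements, as in the proof of Theorem \ref{thm:nonsep}.

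(Necessity) Conditions (i) and (ii) were treated in Theorem \ref{thm:nonsep}. Suppose that (ii) holds and (iii) fails. We construct a nonzero annihilator with bounded density.

For each bounded face, choose an $m\times m$ matrix $P$ over $\FF_\Omega$ with $\ker P=Z_\Omega$. After multiplication by a nonzero polynomial, its entries are integral over $\CC[z]$. Then $P$ is bounded, and neither $P$ nor its continuations have poles. Put $P=0$ on the unbounded face. Since (iii) fails, $P\not\equiv0$ on some face.

Let the columns of $Q_e$ be a basis of $\ker G_e$. By \eqref{eq:stable}, the matrices $P^+Q_e$ and $P^-Q_e$ have the same kernel. They are therefore row equivalent, so
$$J_eP^+Q_e=P^-Q_e\qquad\text{for some }J_e\in GL_m(\FF_e).$$
If $\ker G_e=0$, take $J_e=I$. Add as vertices the finitely many points of the edges where $J_e$, $J_e^{-1}$, or $Q_e$ has a pole, or where $Q_e$ loses rank.

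Let $\Phi$ be given by Proposition \ref{prop:RH}. By property 1), $\Phi$ has a row $\phi$ such that $F=\phi P$ is not identically zero. This function is holomorphic off $\Gamma$ and vanishes on the unbounded face. On each edge,
$$(F^+-F^-)Q_e=\phi^-\big(J_eP^+-P^-\big)Q_e=0 .$$
So $F$ has no jump across the added edges, and on an edge of $\Sigma$ its jump lies in the row space of $G_e$. By (ii),
$$F^+-F^-=\psi_eG_e,\qquad\text{where}\quad\psi_e=(F^+-F^-)\,G_e^*(G_eG_e^*)^{-1}$$
and $*$ denotes the conjugate transpose. The functions $P^\pm$ and $G_e^*(G_eG_e^*)^{-1}$ are smooth and semialgebraic on $e$. Together with property 3), this shows that $\psi_e$ is moderate.

Let $h(z)=\prod_v(z-v)$, the product being over all vertices of $\Gamma$. For large $\kappa$, the function $h^\kappa F$ is bounded. If all $\psi_e$ vanished, $h^\kappa F$ would extend to an entire function that is zero on the unbounded face, contradicting $F\not\equiv0$. Thus some $\psi_e$ is nonzero.

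Finally, let $g$ be a polynomial. Apply Cauchy's theorem to $gh^\kappa F$ on each bounded face with small discs about the vertices removed. Summing over the faces and shrinking the discs gives
$$\sum_{e\subset\Sigma}\int_eg\,h^\kappa\psi_eG_e\,dz=\sum_{e\subset\Gamma}\int_eg\,h^\kappa(F^+-F^-)\,dz=0 .$$
Proposition \ref{prop:construct} now provides the required annihilator. \hfill$\Box$

\begin{remark}[Choice of Norm]
For semialgebraic ensembles, $L_p$-ensemble controllability does not depend on $p\in[1,\infty)$. Uniform ensemble controllability is equivalent to $L_1$-ensemble controllability together with the controllability of every finite subensemble, since the latter is necessary and implies (i).
\end{remark}

\begin{remark}[Number of Inputs]
A controllable semialgebraic ensemble has $m\ge r_e$ on every edge, with strict inequality on at least one edge of each Jordan curve in $\Sigma$. Otherwise $\ker G_e=0$ along the curve. The family that is zero inside the curve and full outside then satisfies \eqref{eq:stable}, so (iii) fails.
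\end{remark}

\begin{corollary}
\label{cor:decide}
There is an algorithm that decides uniform and $L_p$-ensemble controllability of \eqref{eq:sys} when the entries of $A$ and $B$ are polynomials with rational coefficients and the endpoints of $K$ are rational.
\end{corollary}
{\it Proof:} See Appendix \ref{app:decide}. \hfill$\Box$

\section{Ensemble Control of Damped Oscillators}
\label{sec:example}
We apply the criterion to a mechanical ensemble for which (i) and (ii) always hold, so that everything depends on (iii).

\begin{example}[Oscillators with Uncertain Damping]
\rm Consider
\begin{equation}
\label{eq:osc}
\ddot x+a(\beta)\dot x+x=c_1(\beta)u_1+\dots+c_m(\beta)u_m
\end{equation}
on a compact interval $K$. Here $a$ is a real polynomial that is injective on $K$, and $c=(c_1,\dots,c_m)$ is a row of real polynomials with no common zero in $K$. We show that \eqref{eq:osc} is uniformly ensemble controllable if and only if $[-2,2]\not\subset a(K)$ or some quotient $c_j/c_k$, with $c_k\not\equiv0$, is not a rational function of $a$.

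With the state $(x,\dot x)$, the eigenvalues satisfy $a(\beta)=-z-1/z$. For $z\in\Sigma$, the set $K_z$ is a single point $\beta(z)$, and the left eigenspace is spanned by $(-1/z,1)$. Take as vertices the points $\pm1$ that lie in $\Sigma$, and the eigenvalues at the endpoints of $K$ and at the zeros of $a'$ in $K$. Then $r_e=1$ and $G_e(z)=c(\beta(z))\neq0$, and (i) and (ii) hold.

(Case I: $[-2,2]\not\subset a(K)$) The spectrum lies either on the real axis, or in the union of a proper arc of the unit circle and a real segment that meets it at most once. It does not separate the plane, so the system is controllable by Theorem \ref{thm:nonsep}.

(Case II: $[-2,2]\subset a(K)$) The spectrum consists of the unit circle and possibly real segments through $\pm1$. Its complement has one bounded component, which contains $0$. Take $f(z,y)=z^2+a(y)z+1$.

The rule \eqref{eq:rule} carries subspaces unchanged across added edges. So $Z_\Omega$ is full outside the circle, and inside it contains every continuation of $\ker c(\beta(z))$ within the bounded component. Since $z+1/z$ has a simple pole at $0$, a small loop about $0$ permutes the roots $y_1,\dots,y_d$ of $f$ cyclically. Hence, inside the circle,
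$$Z_\Omega\supset\sum_{l=1}^d\ker c(y_l(z)).$$
This sum is invariant under continuation. Together with the full space outside, it satisfies \eqref{eq:stable}, so equality holds.

Thus (iii) fails exactly when the rows $c(y_l)$ are all proportional, that is, when each quotient $c_j/c_k$ takes the same value at all roots $y_l$. In that case the quotient equals its average over the roots, which is a rational function of $a$. The converse is clear, and the claim follows.

For instance, let $K=[-1,1]$. If $a(\beta)=2\beta$, then no number of inputs with polynomial gains makes \eqref{eq:osc} controllable. If $a(\beta)=\beta+\beta^3$, then the two inputs with $c=(1,\beta)$ suffice. In both cases the spectrum is the unit circle, and the drift matrices range over the same set. \hfill$\Box$
\end{example}

\section{Conclusions}
We reduced uniform and $L_p$-ensemble controllability of continuous semialgebraic linear ensembles on finite unions of compact intervals to finitely many rank conditions. These conditions are decidable for polynomial ensembles with rational data. For linear parameter variation, they become rank tests on constant matrices. For general real analytic ensembles, our characterization is complete when the spectrum does not separate the plane, and otherwise we obtained only the necessary conditions (i) and (ii). A face condition for that remaining case, and bounds on the complexity of the decision procedure, are natural next problems.

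\section{Appendix}

\subsection{Proof of Proposition \ref{prop:graph}}
\label{app:graph}
Fix $\beta_0\in K$ and a side of $\beta_0$ that lies in $K$. On that side, the entries of $A$ and $B$ belong to the field of convergent Puiseux series in $|\beta-\beta_0|$, which is algebraically closed. Over this field there is a Jordan decomposition
\begin{equation}
\label{eq:jordan}
WAW^{-1}=\diag(\lambda_1I+N_1,\dots,\lambda_kI+N_k),
\end{equation}
with distinct $\lambda_l$ and constant nilpotent $N_l$. Each $\lambda_l$ is bounded and, by assumption, nonconstant.

On a short one-sided open interval, all these series converge, $W$ is invertible, and the $\lambda_l$ are pointwise distinct. We may also assume that the real or the imaginary part of each $\lambda_l'$ has no zero there. By compactness, $K$ minus a finite set is a disjoint union of finitely many open intervals $\mathcal I$ with these properties. On each of them, $A,B,W,\lambda_l$ are analytic and subanalytic. Each $\lambda_l$ is an immersion of $\mathcal I$ and extends to a continuous injection of $\overline{\mathcal I}$. By continuity of eigenvalues, $\Sigma$ is the union of the arcs $\lambda_l(\overline{\mathcal I})$.

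For any two pairs $(\mathcal I,l)$ and $(\mathcal I',l')$, possibly equal, the set
$$\{\beta\in\mathcal I:\lambda_l(\beta)\in\lambda_{l'}(\mathcal I')\}$$
is subanalytic, so its boundary in $\RR$ is finite. Let $\VV$ consist of the images under $\lambda_l$ of all these boundary points. It contains the ends of all the arcs. A component of $\lambda_l(\mathcal I)\setminus\VV$ that meets $\lambda_{l'}(\mathcal I')$ is contained in it. Hence any two such components are equal or disjoint, and we take them as the edges.

For an edge $e$, enumerate the pairs $(\mathcal I,l)$ with $e\subset\lambda_l(\mathcal I)$. For the $j$th pair, let $\beta_j=\lambda_l^{-1}$, let $R_j$ be the $l$th block row of $W\circ\beta_j$, and take the corresponding nilpotent block in \eqref{eq:jordan}. Analytic functions on an embedded analytic arc extend holomorphically to a neighborhood, so (P1) and (P2) hold. The zero set in $e$ of a minor of $G_e$ that does not vanish identically is discrete and subanalytic, hence finite. Adding these zeros to $\VV$ gives (P3).

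In the semialgebraic case, we use the algebraically closed subfield of Puiseux series that are algebraic over $\CC(\beta)$. All the functions and arcs above are then semialgebraic. Since $\lambda_l$ is algebraic and nonconstant, its inverse is algebraic over $\CC(z)$. So are the entries of $R_j$, $C_e$, and $G_e$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:RH}}
\label{app:RH}

\subsubsection{Reduction to a difference equation at a vertex}
We first construct a solution $\Phi_v$ in a punctured disc about a vertex $v$. If no edge ends at $v$, take $\Phi_v=I$. Otherwise, in a small punctured disc, $\Gamma$ consists of $\ell\ge1$ semialgebraic half-branches. Each meets every small circle about $v$ once and has a limiting direction at $v$.

Write $z-v=e^{2\pi ix}$, where $x$ lies in a half-plane $\mathbb H=\{\operatorname{Im}x>\tau\}$. We increase $\tau$ whenever needed. The half-branches lift to curves $\gamma_k$, $k\in\mathbb Z$, ordered from left to right, with $\gamma_{k+\ell}=\gamma_k+1$. Each curve lies in a vertical strip of finite width.

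If $\Phi_k$ denotes the solution between $\gamma_k$ and $\gamma_{k+1}$, the jump condition reads
\begin{equation}
\label{eq:recursion}
\Phi_k=\Phi_{k-1}J_k .
\end{equation}
Here $J_k$ is the lift of some $J_e$ or $J_e^{-1}$, and $J_{k+\ell}(x+1)=J_k(x)$.

Let $\mathbb K_q$ be the field of germs meromorphic in $t=e^{2\pi ix/q}$ at $t=0$. Its elements have period $q$ in $x$ and are $O(e^{c\operatorname{Im}x})$ for some $c$. The field is invariant under $x\mapsto x+1$. By Puiseux's theorem, there is $q$ such that every $J_k$ extends to $\mathbb H$ as a holomorphic invertible matrix in $GL_m(\mathbb K_q)$.

Given $\Phi_0$ holomorphic on $\mathbb H$, define all $\Phi_k$ on $\mathbb H$ by \eqref{eq:recursion}. They define a single-valued solution in the punctured disc if $\Phi_{k+\ell}(x+1)=\Phi_k(x)$ for all $k$. By \eqref{eq:recursion}, it suffices to have this for $k=0$, that is,
\begin{equation}
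\label{eq:difference}
\Phi_0(x+1)=\Phi_0(x)M(x),\qquad M(x)=\big[(J_1\cdots J_\ell)(x+1)\big]^{-1}\in GL_m(\mathbb K_q).
\end{equation}

\subsubsection{Solution of the difference equation}
Put $M_0=I$ and $M_k(x)=M(x)M(x+1)\cdots M(x+k-1)$. By periodicity, $M_{qq'}=(M_q)^{q'}$ for every positive integer $q'$. The eigenvalues of $M_q$ are convergent Puiseux series in $t$. After replacing $q$ by a multiple, we may therefore assume that they lie in $\mathbb K_q$. The Jordan decomposition can then be written as
$$M_q=S^{-1}\diag\big(t^{k_j}e^{g_j(t)I+Y_j}\big)S .$$
Here $S\in GL_m(\mathbb K_q)$, the $k_j$ are integers, the $g_j$ are holomorphic at $0$, and the $Y_j$ are constant nilpotent matrices. Define
$$\Psi(x)=\diag\Big(\exp\Big[\frac{\pi ik_j\,x(x-q)}{q^2}I+\frac xq\big(g_j(t)I+Y_j\big)\Big]\Big)S(x).$$
Replacing $x$ by $x+q$ adds $(2\pi ik_jx/q+g_j)I+Y_j$ to the $j$th exponent. Thus $\Psi(x+q)=\Psi(x)M_q(x)$. The matrix $\Psi$ is holomorphic and invertible on $\mathbb H$. Since $\operatorname{Re}(ix^2)=-2\operatorname{Re}x\operatorname{Im}x$, it is $O(e^{c\operatorname{Im}x})$ in each vertical strip of finite width, with $c$ depending on the strip.

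We now average, as in the classical proof of Hilbert's Theorem 90. Fix $x_0\in\mathbb H$. Choose a polynomial $\theta$ in $t$ which, as a function of $x$, satisfies $\theta(x_0)=1$ and $\theta(x_0+k)=0$ for $0<k<q$. Set
$$\Phi_0(x)=\sum_{k=0}^{q-1}\theta(x+k)\,\Psi(x+k)\,M_k(x)^{-1}.$$
We have $M_k(x+1)^{-1}=M_{k+1}(x)^{-1}M(x)$, and the summand with $k=q$ would equal the one with $k=0$. Hence \eqref{eq:difference} holds. Moreover, $\Phi_0(x_0)=\Psi(x_0)$ is invertible.

Each of $\Phi_0,\dots,\Phi_{\ell-1}$ is $O(e^{c\operatorname{Im}x})$ in vertical strips of finite width. By Cauchy's estimates in wider strips, so is each derivative. Since
$$|z-v|=e^{-2\pi\operatorname{Im}x},\qquad \frac d{dz}=\frac1{2\pi i(z-v)}\,\frac d{dx},$$
the resulting local solution $\Phi_v$ has property 3).

The zeros of $\det\Phi_0$ form a discrete set, which is invariant under $x\mapsto x+1$ by \eqref{eq:difference}. All $\det\Phi_k$ have the same zeros. So there is an arbitrarily small annulus $0<\rho_v<|z-v|<\rho_v'$ on which $\Phi_v$ and its one-sided boundary values are invertible.

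\subsubsection{Gluing}
Choose the discs $|z-v|<\rho_v'$ pairwise disjoint, and equip them with the solutions $\Phi_v$. Cover the rest of $\CC$ by small discs that avoid all the sets $|z-v|\le\rho_v$ and that either miss $\Gamma$ or are cut in two by one edge. On a disc of the first kind, take the solution $I$. On a disc of the second kind, take $I$ on the side $-$ and $J_e$ on the side $+$.

Denote all these local solutions by $\Phi_\alpha$. On overlaps, $\Phi_\alpha\Phi_{\alpha'}^{-1}$ has no jumps, so it extends to a holomorphic invertible matrix. These matrices form a cocycle. By the theorem in Appendix \ref{app:GR}, there are holomorphic invertible matrices $T_\alpha$ on the discs with $\Phi_\alpha\Phi_{\alpha'}^{-1}=T_\alpha^{-1}T_{\alpha'}$. The functions $T_\alpha\Phi_\alpha$ agree on overlaps and define a function $\Phi$ with properties 1)--3). \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:decide}}
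\label{app:decide}
We use that quantifier elimination, cylindrical decomposition, and the computation of connected components are effective for semialgebraic sets defined over the real algebraic numbers \cite{BPR}.

Factor $\det(zI-A(\beta))$ over $\overline{\mathbb Q}$, and let $\chi_l(z,\beta)$ be its distinct irreducible factors. There is a constant eigenvalue exactly when some $\chi_l$ does not involve $\beta$. In that case the answer is negative.

Otherwise, $z$ is an eigenvalue of $A(\beta)$ over the function field of each curve $\chi_l=0$. Gaussian elimination in this field gives a Jordan basis of its left generalized eigenspace. The derivation $d/dz$ is determined by $d\beta/dz=-\partial_z\chi_l/\partial_\beta\chi_l$. Thus \eqref{eq:G} gives, for each $l$, a computable matrix of rational functions of $(z,\beta)$. The matrices $G_e$ are obtained by stacking these at the roots $\beta_j(z)\in K$, so we may take $f=\prod_l\chi_l$.

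We take as vertices the zeros of the leading coefficient and the discriminant of $f$, and the eigenvalues at $\partial K$. We add the points of $\Sigma$ where one of the computed matrices has a pole or drops below its generic rank, where some $\beta_j'$ vanishes, or where the multiplicity of the eigenvalue exceeds its generic value. These points are finite in number and are described by first-order formulas, so they can be computed. A cylindrical decomposition of a large rectangle, adapted to these points and to $\Sigma$, then provides $\Gamma$ as the union of its cells of dimension at most one.

Over each edge or bounded face, the graphs of the roots of $f$ are the connected components of a semialgebraic set. They can be computed, and so can the matching of the roots on a face with those on an adjacent edge. Every field element used in \eqref{eq:rule} is a rational expression in $z$ and the roots with algebraic coefficients. Whether it vanishes identically on a cell is a first-order sentence. Hence Gaussian elimination over these fields is effective, and \eqref{eq:rule} can be run until it stops. The matrices $H_v$ have computable algebraic entries. All three conditions of Theorem \ref{thm:main} can therefore be decided. \hfill$\Box$

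\subsection{Grauert--R\"ohrl Theorem {\cite[Theorem 30.4]{Forster}}}
\label{app:GR}
Every holomorphic vector bundle on a noncompact Riemann surface is holomorphically trivial. In particular, let $(O_\alpha)$ be an open cover of $\CC$, and let $T_{\alpha\alpha'}:O_\alpha\cap O_{\alpha'}\to GL_m(\CC)$ be holomorphic maps with $T_{\alpha\alpha'}T_{\alpha'\alpha''}=T_{\alpha\alpha''}$. Then there are holomorphic maps $T_\alpha:O_\alpha\to GL_m(\CC)$ with $T_{\alpha\alpha'}=T_\alpha^{-1}T_{\alpha'}$.

\end{document}
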